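# Convergence of distributed nuclear-norm optimization via time-averaging

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mateos-Núñez and Cortés introduced a subgradient dynamics and a saddle-point dynamics for distributed optimization with an approximate nuclear norm. We give a short, self-contained proof of their convergence theorem. Completing a square around a minimizer yields a single energy inequality that serves both dynamics. Its time-average gives the $1/\sqrt t$ evaluation error, and an elementary Tauberian argument shows that the iterates themselves converge. The optimizer turns out to be unique.

*Keywords:* Distributed optimization; nuclear norm; saddle-point dynamics; Tauberian theorems

## 1. INTRODUCTION

In multi-task learning and matrix completion, each agent of a network may hold one column of a matrix that is expected to have low rank. Mateos-Núñez and Cortés (2015), hereafter MC, designed two coordination algorithms for this setting. Their main result, Theorem 5.1, states that both converge to an optimizer, with evaluation error of order $1/\sqrt t$. This paper proves that theorem directly. We write (MC.$n$) for their equation ($n$).

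*Literature review:* MC omit their proofs. They reach the theorem through five auxiliary results on reformulations and saddle points, followed by a general framework whose full account is (Mateos-Núñez and Cortés, 2017, Sec. IV). We know of no other proof. That framework builds on Nedić and Ozdaglar (2009b). It bounds the cumulative primal and dual errors against arbitrary comparison points, evaluates these bounds both at a saddle point and at the moving time-averages, and then estimates the cumulative disagreement. It assumes that a saddle point exists and that the states are bounded, and its conclusion concerns time-averages. The iterates of distributed subgradient methods with stepsizes that are not square summable are studied by Wang and Ren (2016) and Wu et al. (2026), for minimization problems only.

Several of our ingredients are borrowed. The variational formula for the regularizer is from Argyriou et al. (2008). The consensus estimate and the projected subgradient inequality follow Nedić and Ozdaglar (2009a) and Nedić et al. (2010). Lemma 2.1 consists of the summation by parts used by Zinkevich (2003) and an easy case of the Hardy–Landau Tauberian theorem (Hardy, 1949, Ch. VI). For smooth saddle-point problems, Du and Hu (2019) exploit an injective coupling between primal and dual variables, and Qu and Li (2019) use a primal-dual cross term. We prove everything that we take from these sources.

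*Statement of contributions:* The simplification comes from three observations.

1. One completed square gives the equivalence of the formulations, an explicit saddle point, and uniqueness. No minimax or duality theorem is needed.
2. The two algorithms are the cases $\tau=0$ and $\tau=1$ of one recursion. Their evaluation errors have exact expansions around the optimizer, so one inequality at one fixed comparison point suffices.
3. The doubling trick gives $\eta_k^2\le 2/k$. This bound is not summable, but it is the Tauberian condition under which convergence on average implies convergence.

Boundedness of the unprojected dual variables is proved along the way.

## 2. PRELIMINARIES

This section fixes the notation and the standing assumptions on the network and the learning rates.

*Notational conventions.* The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean (Frobenius) inner product and norm on vectors, matrices, and tuples of them. Tuples of matrices are multiplied and inverted componentwise. The projection $\mathcal P_{\mathcal C}$ onto a closed convex set $\mathcal C$ is nonexpansive. The constants $C$, and those implicit in $O(\cdot)$, may depend on the problem data, the network parameters, and the initial state, but not on time.

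*Graph theory.* At time $k\ge1$, agents $1,\dots,N$ communicate over a digraph $\mathcal G_k$ with weights $\mathsf a_{ij,k}\ge0$. As in MC, the sequence is

- *weight-balanced:* $\sum_j\mathsf a_{ij,k}=\sum_j\mathsf a_{ji,k}$ for all $i,k$;
- *$\delta$-nondegenerate:* every nonzero weight exceeds $\delta>0$;
- *$B$-jointly connected:* the union of the digraphs over each period $\{mB,\dots,(m+1)B-1\}$, $m\ge1$, is strongly connected.

Let $d_{\max}:=\sup_{i,k}\sum_j\mathsf a_{ij,k}<\infty$. The consensus stepsize satisfies $\tilde\delta/\delta\le\sigma\le(1-\tilde\delta)/d_{\max}$ for some $\tilde\delta\in(0,1)$, which covers the choice in MC. If $\mathsf L_k$ is the Laplacian of $\mathcal G_k$, it follows that
$$P_k:=\mathrm I_N-\sigma\mathsf L_k$$
is doubly stochastic, has a positive diagonal, and has all its nonzero entries at least $\tilde\delta$.

*Time-averages.* The doubling trick sets $\eta_k=2^{-m/2}$ for $2^m\le k<2^{m+1}$. We use only that $\eta_k$ is nonincreasing and that $1/k\le\eta_k^2\le2/k$. For a sequence $a(k)$ in a Euclidean space, define
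$$\bar a(t):=\frac1t\sum_{k=1}^t a(k),\qquad \dot a(k):=\frac{a(k+1)-a(k)}{\eta_k}.$$
Note that $\bar\eta(t)=O(t^{-1/2})$.

**Lemma 2.1. (Averaging and its converse):**

(i) If $a$ is bounded, then the time-average of $\dot a$ is $O(t^{-1/2})$.

(ii) If $a(k)\ge0$, $\dot a(k)\le C\eta_k$, and $\bar a(t)\to0$, then $a(t)\to0$.

*Proof.* (i) Summation by parts gives
$$\sum_{k=1}^t\dot a(k)=\frac{a(t+1)}{\eta_t}-\frac{a(1)}{\eta_1}-\sum_{k=2}^t\Big(\frac1{\eta_k}-\frac1{\eta_{k-1}}\Big)a(k).$$
The norm of the right side is at most $2\sup\|a\|/\eta_t=O(\sqrt t)$.

(ii) Fix $\theta\in(0,1)$. Since $a(k+1)-a(k)\le2C/k$, we have $a(t)\le a(k)+2C(1-\theta)/\theta$ whenever $\theta t\le k\le t$. There are at least $(1-\theta)t$ such indices, and averaging over them gives
$$a(t)\le\frac{\bar a(t)}{1-\theta}+\frac{2C(1-\theta)}{\theta}.$$
Let $t\to\infty$ and then $\theta\to1$. ∎

## 3. OPTIMIZATION WITH THE APPROXIMATE NUCLEAR NORM

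Let $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$ be convex, and let $\gamma,\epsilon>0$. Let $\mathcal W\subseteq\mathbb R^d$ be nonempty, convex, and compact, with $\|w\|\le r_w$ on $\mathcal W$. On this set each $f_i$ is Lipschitz and has bounded subgradients. Problem (MC.13) is
$$J^*:=\min_{W\in\mathcal W^N}J(W),\qquad J(W):=\sum_{i=1}^Nf_i(w_i)+\gamma\,\Omega_\epsilon(W),\tag{1}$$
where $W=[w_1|\cdots|w_N]$. Put $S:=(WW^\top+\epsilon\mathrm I_d)^{1/2}$, so that $\operatorname{tr}S$ is the nuclear norm of $[W|\sqrt\epsilon\,\mathrm I_d]$. A parameter $\alpha$ selects the regularizer and a compact convex set $\mathcal D$ of symmetric matrices:

| $\alpha$ | $\Omega_\epsilon(W)$ | constraints defining $\mathcal D$ | $c$ |
|---|---|---|---|
| $1$ | $2\operatorname{tr}S$ | $D\succeq c\mathrm I_d,\ \lVert D\rVert\le\sqrt Nr_w+\sqrt{\epsilon d}$ | $\sqrt\epsilon$ |
| $0$ | $(\operatorname{tr}S)^2$ | $D\succeq c\mathrm I_d,\ \operatorname{tr}D\le1$ | $\sqrt{\epsilon}\big/\sqrt{d(Nr_w^2+\epsilon d)}$ |

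### 3.1 Separable formulations

The primal state is $u=(w_i,D_i)_{i=1}^N\in\mathcal U:=(\mathcal W\times\mathcal D)^N$, and we write $\mathbf D=(D_i)_i$. The disagreement is the convex function
$$\operatorname{dis}(u):=\max_{i,j}\|D_i-D_j\|.$$
Let $\mathcal A\subseteq\mathcal U$ be the set where it vanishes. A state with all $D_i=D$ is written $(W,D)$.

The dual state is $X=(X_i)_i$, with $X_i=[x_i|Y_i]\in\mathbb R^{d\times(d+1)}$. Set
$$M_i:=[w_i|\mathrm I_d],\qquad\Lambda:=\gamma\operatorname{diag}\big(1,\tfrac\epsilon N,\dots,\tfrac\epsilon N\big),\qquad\langle X,X'\rangle_\Lambda:=\sum_i\langle X_i\Lambda,X_i'\rangle.$$
With $\ell(u):=\sum_i\big(f_i(w_i)+\frac{\gamma\alpha}N\operatorname{tr}D_i\big)$, the objectives of the separable minimization (MC.14) and of the min-max problem (MC.18) are
$$\Phi(u):=\ell(u)+\langle M,\mathbf D^{-1}M\rangle_\Lambda,\qquad F(u,X):=\ell(u)-\langle X,\mathbf DX+2M\rangle_\Lambda.$$
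Both problems are posed under agreement of the $D_i$.

These formulas correct two evident misprints. The constraint $w_i\in\mathcal W$ is missing from (MC.13), although it appears in both reformulations and both algorithms. The factor $\gamma$ on the trace penalty is missing from (MC.16), although it appears in (MC.17) and (MC.20).

Completing the square gives, for all $u\in\mathcal U$ and all $X$,
$$\Phi(u)=F(u,X)+\big\langle\mathbf DX+M,\ \mathbf D^{-1}(\mathbf DX+M)\big\rangle_\Lambda.\tag{2}$$

**Lemma 3.1. (Equivalence of the formulations):** For each $W\in\mathcal W^N$,
$$J(W)=\min_{D\in\mathcal D}\Phi(W,D)=\min_D\sup_XF((W,D),X).$$
The last minimum may be taken over $\mathcal D$, or over all $d\times d$ matrices (with $\operatorname{tr}D\le1$ if $\alpha=0$).

*Proof.* Let $\lambda:=1$ if $\alpha=1$, and $\lambda:=\operatorname{tr}S$ if $\alpha=0$. The matrix $D_W:=S/\lambda$ lies in $\mathcal D$, because
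$$S\succeq\sqrt\epsilon\,\mathrm I_d,\qquad\|S\|^2\le Nr_w^2+\epsilon d,\qquad\operatorname{tr}S\le\sqrt d\,\|S\|.$$
Put $X_W:=-D_W^{-1}M$. Since $\sum_iM_i\Lambda M_i^\top=\gamma S^2$, every admissible $D$ satisfies
$$F((W,D),X_W)=\sum_if_i(w_i)+\gamma\big(2\lambda\operatorname{tr}S+(\alpha-\lambda^2)\operatorname{tr}D\big)\ge J(W),$$
with equality at $D=D_W$. By (2), $\Phi=\max_XF$ on $\mathcal U$, and at $(W,D_W)$ this maximum is attained at $X_W$. ∎

Thus $J^*$ is the value at every minimizer of (MC.14) and at every saddle point of (MC.18).

### 3.2 Expansion around a minimizer

Fix a minimizer $u^*=(W^*,D^*)$ of $\Phi$ on the compact set $\mathcal A$, and define
$$X_i^*:=-(D^*)^{-1}[w_i^*|\mathrm I_d],\qquad h(u):=F(u,X^*)-J^*,\qquad R(u):=\mathbf DX^*+M.$$
The function $h$ is convex and Lipschitz on $\mathcal U$, the residual $R$ is affine, and both vanish at $u^*$. From (2) and the definition of $F$,
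$$\Phi(u)=J^*+h(u)+\langle R(u),\mathbf D^{-1}R(u)\rangle_\Lambda,\tag{3a}$$
$$F(u,X^*+E)=J^*+h(u)-\langle E,\mathbf DE+2R(u)\rangle_\Lambda.\tag{3b}$$

**Lemma 3.2. (Lower bounds on the residual and on $h$):** For all $u\in\mathcal U$,
$$\|u-u^*\|\le C\|R(u)\|\qquad\text{and}\qquad h(u)\ge-C\operatorname{dis}(u).$$

*Proof.* We have
$$R_i(u)=\big[\,w_i-w_i^*+(D_i-D^*)x_i^*\ \big|\ -(D_i-D^*)(D^*)^{-1}\big].$$
The second block determines $D_i-D^*$, and the first then determines $w_i-w_i^*$. So $R(u)$ is an injective linear function of $u-u^*$, which gives the first bound.

For $u\in\mathcal A$ and $s\in(0,1]$, let $u_s:=u^*+s(u-u^*)\in\mathcal A$. Since $R(u_s)=sR(u)$ and $h$ is convex, (3a) gives
$$0\le\Phi(u_s)-J^*\le s\,h(u)+O(s^2).$$
Dividing by $s$ and letting $s\to0$ shows that $h\ge0$ on $\mathcal A$. For general $u$, replace every $D_i$ by $D_1$ and use that $h$ is Lipschitz. ∎

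By (3a) and this lemma, $u^*$ is the only minimizer of $\Phi$ on $\mathcal A$. Hence, by Lemma 3.1, $W^*$ is the unique optimizer of (1). By (3b), $(u^*,X^*)$ is a saddle point: $F(u^*,X)\le J^*\le F(u,X^*)$ for all $u\in\mathcal A$ and all $X$.

## 4. A COMMON FORM FOR THE COORDINATION ALGORITHMS

For $\tau\in\{0,1\}$ and arbitrary subgradients $g_i\in\partial f_i(w_i)$, consider
$$w_i(k+1)=\mathcal P_{\mathcal W}\big(w_i-\eta_k(g_i-2\gamma x_i)\big),\tag{4a}$$
$$D_i(k+1)=\mathcal P_{\mathcal D}\Big(\sum_j(P_k)_{ij}D_j-\eta_k\gamma\big(\tfrac\alpha N\mathrm I_d-x_ix_i^\top-\tfrac\epsilon NY_iY_i^\top\big)\Big),\tag{4b}$$
$$\tau\dot X_i=-2(D_iX_i+M_i)\Lambda.\tag{4c}$$
Here and below, an omitted time argument is $k$.

For $\tau=1$, this is the saddle-point dynamics (MC.20). For $\tau=0$, equation (4c) says that $x_i=-D_i^{-1}w_i$ and $Y_i=-D_i^{-1}$. Substituting these into (4a) and (4b) gives the subgradient dynamics (MC.15). We take $u(1)\in\mathcal U$, and $X(1)$ is arbitrary when $\tau=1$.

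Let $P_k$ act on $u$ by mixing the $D_i$ and leaving the $w_i$ unchanged. By double stochasticity and Jensen's inequality, this action is nonexpansive. It also preserves $\mathcal U$ and fixes $u^*$. Equations (4a) and (4b) become
$$u(k+1)=\mathcal P_{\mathcal U}(P_ku-\eta_kG),\qquad G\in\partial_uF(u,X).\tag{5}$$

**Lemma 4.1. (Boundedness and agreement):** The sequences $X$, $G$, and $\dot u$ are bounded, and both $\operatorname{dis}(u)$ and $P_ku-u$ are $O(\eta_k)$.

*Proof.* If $\tau=0$, then $X$ is bounded because $D_i\succeq c\mathrm I_d$. If $\tau=1$, the $j$th column $v$ of $X_i$ is updated to $(\mathrm I_d-\theta D_i)v-\theta m$, where $\theta=2\eta_k\Lambda_{jj}$ and $m$ is the $j$th column of $M_i$. For large $k$ we have $\theta D_i\preceq\mathrm I_d$, so the new column has norm at most
$$(1-\theta c)\|v\|+\theta\|m\|\le\max\{\|v\|,\|m\|/c\}.$$
Thus $X$ is bounded, and so is $G$.

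Since $P_ku\in\mathcal U$, equation (5) now gives $u(k+1)=P_ku+O(\eta_k)$. With $T:=NB$, it follows that
$$u(k+T)=Qu+O(\eta_k),\qquad Q:=P_{k+T-1}\cdots P_k.$$
Apply the factors of $Q$ successively to a coordinate vector. Its support never shrinks, because the diagonals are positive. Until the support is full, it grows in each complete connectivity period, because some edge $(i,j)$ has $j$ inside the support and $i$ outside. The $T$ steps contain at least $N-1$ such periods. Hence every entry of $Q$ is positive, and therefore at least $\rho:=\tilde\delta^T$.

Each matrix in $Qu$ is then $\rho D_1$ plus $1-\rho$ times a convex combination of the $D_j$, so
$$\operatorname{dis}(u(k+T))\le(1-\rho)\operatorname{dis}(u(k))+O(k^{-1/2}).$$
For large $k$, the numbers $b_k:=\sqrt k\operatorname{dis}(u(k))$ satisfy $b_{k+T}\le(1-\rho/2)b_k+C$, so they are bounded. This proves $\operatorname{dis}(u)=O(\eta_k)$. Consequently $P_ku-u=O(\eta_k)$ and $\dot u=O(1)$. ∎

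## 5. CONVERGENCE ANALYSIS

We can now prove Theorem 5.1 of MC. As in the framework that they invoke, the evaluation error is measured at the running time-averages (Mateos-Núñez and Cortés, 2017, Sec. IV).

**Theorem 5.1. (Convergence of both coordination algorithms):** Let the digraphs, the consensus stepsize, and the learning rates be as in Section 2, and let the problem data be as in Section 3. For either regularizer $\alpha\in\{0,1\}$ and either algorithm $\tau\in\{0,1\}$, every trajectory of (4) has the following properties.

(i) The evaluation errors satisfy
$$|\Phi(\bar u(t))-J^*|+|F(\bar u(t),\bar X(t))-J^*|=O(1/\sqrt t).$$

(ii) The iterates $(u(k),X(k))$ converge to $(u^*,X^*)$. In particular, $W(k)$ converges to the unique optimizer of (1).

*Proof.* Along the trajectory, write $h=h(u)$, $R=R(u)$, and
$$E:=X-X^*,\qquad V:=\tfrac12\|u-u^*\|^2+\tfrac\tau2\|E\|^2.$$
These sequences are bounded by Lemma 4.1. Equation (4c) reads
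$$\tau\dot E=-2(\mathbf DE+R)\Lambda.\tag{6}$$

*Energy inequality.* Use (5), then $\|P_ku-u^*\|\le\|u-u^*\|$ and $P_ku-u=O(\eta_k)$, to obtain
$$\begin{aligned}\|u(k+1)-u^*\|^2&\le\|P_ku-u^*-\eta_kG\|^2\\&\le\|u-u^*\|^2+2\eta_k\langle G,u^*-u\rangle+C\eta_k^2.\end{aligned}$$
The subgradient inequality, the bound $F(u^*,X)\le J^*$, and (3b) give
$$\langle G,u^*-u\rangle\le F(u^*,X)-F(u,X)\le-h+\langle E,\mathbf DE+2R\rangle_\Lambda.$$
By (6), the term $\frac\tau2\|E\|^2$ contributes $-2\langle E,\mathbf DE+R\rangle_\Lambda+O(\eta_k)$ to $\dot V$. The terms containing $R$ cancel, leaving the first of the inequalities
$$\dot V+h+\langle E,\mathbf DE\rangle_\Lambda\le C\eta_k,\qquad h\ge-C\eta_k.\tag{7}$$
The second follows from Lemmas 3.2 and 4.1.

*Evaluation error.* Average (7) and apply Lemma 2.1(i) to $V$. Since $\langle E,\mathbf DE\rangle_\Lambda\ge c\langle E,E\rangle_\Lambda$, we get
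$$\bar h=O(t^{-1/2}),\qquad\overline{\|E\|^2}=O(t^{-1/2}),\qquad\|\bar E\|\le\overline{\|E\|}=O(t^{-1/4}),\tag{8}$$
where the last estimate uses the Cauchy–Schwarz inequality. Next, average (6) and apply Lemma 2.1(i) to $E$. Since $R$ is affine, this gives $R(\bar u)=\bar R=O(t^{-1/4})$. Finally, Lemma 3.2 and the convexity of $\operatorname{dis}$ and $h$ give
$$-C\,\overline{\operatorname{dis}(u)}\le h(\bar u)\le\bar h,$$
so $h(\bar u)=O(t^{-1/2})$. Substituting $\bar u$ and $\bar E$ into (3a) and (3b) proves (i).

*Convergence of the iterates.* Consider the bounded sequence $a:=\tau\langle E,R\rangle$. By (6) and the boundedness of $\dot u$, and hence of $\dot R$,
$$\dot a=\langle\tau\dot E,R\rangle+\langle\tau E+\eta_k\tau\dot E,\dot R\rangle=-2\langle R,R\rangle_\Lambda+O(\|E\|+\eta_k).$$
Averaging, with Lemma 2.1(i) and (8), shows that $\overline{\|R\|^2}\to0$. Lemma 3.2 gives $V\le C(\|R\|^2+\|E\|^2)$, so $\bar V\to0$. Moreover, $\dot V\le C\eta_k$ by (7). Lemma 2.1(ii) therefore yields $V\to0$.

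This proves $u\to u^*$, and also $E\to0$ when $\tau=1$. When $\tau=0$, equation (6) gives $E=-\mathbf D^{-1}R\to0$. ∎

**Remark 5.2. (Infeasible initial states):** If $u(1)\notin\mathcal U$ and the first step is defined, then $u(2)\in\mathcal U$ and the one-step estimates hold for $k\ge2$. The first state moves the averages by only $O(1/t)$, and $\Phi$ and $F$ are Lipschitz near $(u^*,X^*)$. Both conclusions therefore persist as $t\to\infty$.

## 6. CONCLUSIONS

The convergence theorem of MC follows from the identity (2) and the energy inequality (7), for both algorithms and both regularizers, with no additional hypotheses. The proof is short because it uses the quadratic dependence on the dual variables and the injectivity of the residual, which the $\epsilon$-approximation provides. For the same reason, its constants depend on $\epsilon$, and it does not replace the framework of Mateos-Núñez and Cortés (2017) for general convex-concave functions.
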